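\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,booktabs,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\Bel}{Bel}
\DeclareMathOperator{\Cn}{Cn}
\newcommand{\M}[1]{\llbracket #1\rrbracket}
\newcommand{\Cp}[1]{\textup{(C#1)}}
\newcommand{\IC}[1]{\textup{(IC#1)}}
\newcommand{\ICa}[1]{\textup{(IC#1$_{\mathrm{alt}}$)}}
\newcommand{\ICr}[1]{\textup{(IC#1$^{\mathrm{rel}}$)}}
\newcommand{\Cum}{\textup{(Cum)}}
\newcommand{\Exp}{\textup{(Exp)}}
\newcommand{\Cov}{\textup{(Cov)}}
\renewcommand{\descriptionlabel}[1]{\hspace{\labelsep}\normalfont #1}

\title{Characterizing Iterated Belief Contraction\\ without Presupposing the AGM Postulates}
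\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The standard semantic principles for iterated belief contraction, due to Chopra, Ghose, Meyer and Wong, restrict how a plausibility order may change when a belief is given up. Sauerwald, Kern-Isberner and Beierle characterized these principles by groups of four postulates on beliefs or on conditional beliefs. Their theorem presupposes a finite signature and all seven AGM postulates for contraction, so it concerns total preorders only.

We remove both presuppositions. In classical propositional logic over any signature, a belief change operator satisfies a specific one of these groups, and keeps its beliefs under contraction by $\top$, if and only if it is represented by strict partial orders that obey the semantic principles. The orders are defined on copies of worlds, and the copies of a world may be renamed at each step. Four of the AGM postulates become consequences, and vacuity yields a fifth. By adding one-step postulates we characterize the principles on smooth acyclic structures, on arbitrary relations between worlds, on smooth interval orders, on smooth total preorders and, for finite signatures, on strict partial orders of worlds. Finally, we show that on copies of worlds no such result combines smoothness with transitivity: over a finite signature with at least three variables, no set of postulates of bounded iteration depth characterizes the principles on the preferential models of Kraus, Lehmann and Magidor.
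\end{abstract}

\section{Introduction}

Theories of iterated belief change are usually built in two stages. First, one-step postulates in the tradition of Alchourr\'on, G\"ardenfors and Makinson (AGM) \cite{AGM} equip each epistemic state with a total preorder on worlds. Then iteration postulates relate the preorders before and after a change. Darwiche and Pearl \cite{DP} proceeded in this way for revision. For contraction, Chopra, Ghose, Meyer and Wong \cite{CGMW} proposed four semantic principles, called \ICr1--\ICr4 below, and characterized them with the help of a revision operator. Konieczny and Pino P\'erez \cite{KPP} gave postulates that mention contraction alone. Sauerwald, Kern-Isberner and Beierle \cite{SKB20,SKB} found shorter postulates and expressed them by contractionals, which are conditionals for contraction. Their Extended Characterization Theorem \cite{SKB} is the work closest to ours. It assumes a finite signature and an AGM contraction operator. The same setting is used in later work on these principles, such as \cite{CB}.

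The one-step theory has long been more general. Rott \cite{Rott93,Rott01,Rott14} studied contraction based on choice functions, partial orders and interval orders, and Booth and Varzinczak \cite{BV} recently treated revision based on interval orders and biorders. Bochman \cite{Bochman}, to whom contractionals go back, does not assume totality either. Iteration on partial preorders of worlds was studied for revision by Benferhat, Lagrue and Papini \cite{BLP} and for update by Guan et al.\ \cite{Guan}. These two papers also start from one-step postulates that supply the relations.

In this article we show that for contraction the first stage can be omitted almost entirely. The only one-step postulate needed is \emph{failure}, which says that contraction by $\top$ leaves the beliefs unchanged. Given failure, the iteration postulates produce a relational semantics by themselves.

First, we prove that failure and the postulates \IC1, \IC2, \ICa3 and \ICa4 of \cite{SKB} hold exactly for the operators that are represented by strict partial orders satisfying \ICr1--\ICr4. The signature, the set of epistemic states and the operator are arbitrary. As in preferential logic \cite{KLM,Schlechta92}, a world may have several copies, and we allow the copies of a world to be renamed at each step. We show by example that this renaming cannot be avoided.

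Second, we determine which additional one-step postulates give more special structures, including structures without copies. The case of total preorders recovers the equivalences of \cite{SKB} between their postulates and \ICr1--\ICr4, with five of the seven AGM postulates replaced by failure.

Third, we find where such characterizations end. Transitive structures can be characterized, and so can smooth acyclic ones. Structures that are both smooth and transitive, which are the models of Kraus, Lehmann and Magidor (KLM) \cite{KLM}, cannot be characterized by postulates of bounded iteration depth. This is specific to iteration, because in the one-step theory transitivity adds nothing to smoothness \cite{KLM,Schlechta04}.

\medskip\noindent
Our contributions are thus the following:
\begin{itemize}
\item A derivation of inclusion, recovery, extensionality and conjunctive overlap from failure and the iteration postulates (Proposition~\ref{prop:basic});
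\item A characterization of \ICr1--\ICr4, on copies of worlds and up to renaming, for arbitrary operators and signatures, with five refinements (Theorem~\ref{thm:main});
\item A proof that no postulates of bounded depth characterize \ICr1--\ICr4 on KLM structures, for any finite signature with at least three variables (Theorem~\ref{thm:klm}).
\end{itemize}

Sections~\ref{sec:logic} and~\ref{sec:change} fix the framework. Section~\ref{sec:onestep} derives the one-step consequences of the iteration postulates. Section~\ref{sec:char} builds the representations and ends with the main theorem. Section~\ref{sec:limits} contains the negative results, and Section~\ref{sec:concl} lists open questions. Two longer proofs are given in Appendix~\ref{app}.

\section{Background on Logic and Preference Structures}\label{sec:logic}

We fix a non-empty signature $\Sigma$ of any cardinality, the classical propositional language $\mathcal L$ over $\Sigma$ with constants $\top$ and $\bot$, and the set $\Omega$ of all worlds. The models of a formula $\alpha$ form the set $\M\alpha$, and likewise for sets of formulas. Deductive closure is written $\Cn$.

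Sets of the form $\M\alpha$ are \emph{definable}, and the letters $W,X,Y,Z$ range over definable sets. Unions of definable sets are \emph{open}, and intersections of definable sets are \emph{closed}. By compactness, every cover of a closed set by definable sets has a finite subcover. In particular, between a closed set and an open superset there is a definable set. If $\Sigma$ is finite, all sets of worlds are definable.

\begin{definition}[Structure]
A \emph{structure} $P=(S,\ell,\prec)$ consists of a set $S$ of \emph{points}, a surjective \emph{labelling} $\ell\colon S\to\Omega$, and a binary relation $\prec$ on $S$. An \emph{$X$-point} is a point with label in $X$. An $X$-point $s$ is \emph{minimal in $X$} if $t\prec s$ holds for no $X$-point $t$. The set of labels of the points minimal in $X$ is $\min(X,P)$.
\end{definition}

We read $t\prec s$ as ``$t$ is more plausible than $s$'' and say that $t$ is \emph{below} $s$. Points with label $x$ are called $x$-points, or copies of $x$. A structure is
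\begin{itemize}
\item \emph{on worlds} if $S=\Omega$ and $\ell$ is the identity;
\item a \emph{strict partial order} if $\prec$ is irreflexive and transitive;
\item \emph{acyclic} if the transitive closure of $\prec$ is irreflexive;
\item an \emph{interval order} if $\prec$ is irreflexive, and $t_1\prec s_1$ and $t_2\prec s_2$ imply $t_1\prec s_2$ or $t_2\prec s_1$;
\item \emph{smooth} if, for each $X$, every $X$-point is minimal in $X$ or has a point below it that is minimal in $X$;
\item a \emph{KLM structure} if it is a smooth strict partial order.
\end{itemize}
Interval orders are strict partial orders, and strict partial orders with finitely many points are smooth. We identify a total preorder $\le$ on $\Omega$ with the structure on worlds given by its strict part $<$.

\section{Contraction and Epistemic States}\label{sec:change}

Let $\mathcal E$ be a set of \emph{epistemic states}. Each $\Psi\in\mathcal E$ has a deductively closed, possibly inconsistent, belief set $\Bel(\Psi)$. Its set of models is $\M\Psi$, and $\Psi\models\alpha$ means $\alpha\in\Bel(\Psi)$. A \emph{belief change operator} is any function ${\div}\colon\mathcal E\times\mathcal L\to\mathcal E$. In \cite{SKB} the set $\mathcal E$ is \emph{unbiased}, meaning that every consistent belief set belongs to some state. Our positive results do not need this assumption, and the counterexamples in Section~\ref{sec:limits} satisfy it.

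\subsection{One-Step Postulates}

An \emph{AGM contraction operator} satisfies the following postulates \cite{KPP,SKB}:
\begin{description}
\item[\Cp1] $\Bel(\Psi\div\alpha)\subseteq\Bel(\Psi)$
\item[\Cp2] if $\alpha\notin\Bel(\Psi)$, then $\Bel(\Psi)\subseteq\Bel(\Psi\div\alpha)$
\item[\Cp3] if $\alpha\not\equiv\top$, then $\alpha\notin\Bel(\Psi\div\alpha)$
\item[\Cp4] $\Bel(\Psi)\subseteq\Cn(\Bel(\Psi\div\alpha)\cup\{\alpha\})$
\item[\Cp5] if $\alpha\equiv\beta$, then $\Bel(\Psi\div\alpha)=\Bel(\Psi\div\beta)$
\item[\Cp6] $\Bel(\Psi\div\alpha)\cap\Bel(\Psi\div\beta)\subseteq\Bel(\Psi\div(\alpha\land\beta))$
\item[\Cp7] if $\beta\notin\Bel(\Psi\div(\alpha\land\beta))$, then $\Bel(\Psi\div(\alpha\land\beta))\subseteq\Bel(\Psi\div\beta)$
\end{description}
Their names are inclusion, vacuity, success, recovery, extensionality, conjunctive overlap and conjunctive inclusion. We assume none of them unless we say so. Our base is the failure postulate, which follows from \Cp1 and \Cp4:
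\begin{description}
\item[\Cp0] $\Bel(\Psi\div\top)=\Bel(\Psi)$\\
\emph{Explanation:} The attempt to give up $\top$ has no effect on the beliefs.
\end{description}
The refinements use three known postulates \cite{Rott93,Rott01,Rott14}. We name them after cumulativity, the expansion condition of choice theory, and conjunctive covering:
\begin{description}
\item[\Cum] if $\beta\in\Bel(\Psi\div(\alpha\land\beta))$, then $\Bel(\Psi\div(\alpha\land\beta))\subseteq\Bel(\Psi\div\alpha)$
\item[\Exp] $\Bel(\Psi\div(\alpha\land\beta))\subseteq\Cn(\Bel(\Psi\div\alpha)\cup\Bel(\Psi\div\beta))$
\item[\Cov] $\Bel(\Psi\div(\alpha\land\beta))\subseteq\Bel(\Psi\div\alpha)$ or $\Bel(\Psi\div(\alpha\land\beta))\subseteq\Bel(\Psi\div\beta)$
\end{description}

\subsection{Iteration Postulates and Contractionals}\label{sec:cond}

Belief sets $K$ and $K'$ are \emph{$\alpha$-equivalent}, written $K=_\alpha K'$, if $\M K\cap\M\alpha=\M{K'}\cap\M\alpha$. This notion and the following postulates come from \cite{SKB}:
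\begin{description}
\item[\IC1] if $\neg\alpha\models\beta$, then $\Bel(\Psi\div\alpha\div\beta)=_\alpha\Bel(\Psi\div\beta)$
\item[\IC2] if $\alpha\models\beta$, then $\Bel(\Psi\div\alpha\div\beta)=_{\neg\beta}\Bel(\Psi\div\beta)$
\item[\IC3] if $\gamma\models\beta$, then $\Psi\div\beta\models\alpha\to\gamma$ implies $\Psi\div\alpha\div\beta\models\alpha\to\gamma$
\item[\IC4] if $\gamma\models\beta$, then $\Psi\div\alpha\div\beta\models\neg\alpha\to\gamma$ implies $\Psi\div\beta\models\neg\alpha\to\gamma$
\item[\ICa3] if $\neg\alpha\models\gamma$, then $\Psi\div\beta\models\gamma$ implies $\Psi\div\alpha\div\beta\models\gamma$
\item[\ICa4] if $\alpha\models\gamma$, then $\Psi\div\alpha\div\beta\models\gamma$ implies $\Psi\div\beta\models\gamma$
\end{description}
Observe that \IC3 and \IC4 are special cases of \ICa3 and \ICa4.

\begin{definition}[Coherence]
A belief change operator is \emph{coherent} if it satisfies \Cp0, \IC1, \IC2, \ICa3 and \ICa4.
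\end{definition}

A state accepts the \emph{contractional} $[\gamma\,|\,\beta]$, written $\Psi\models[\gamma\,|\,\beta]$, if $\Psi\div\beta\models\gamma$ \cite{Bochman,SKB}. The \emph{contractional forms} of the last four postulates arise by rewriting them in this notation. Those of \IC1 and \IC2 are:
\begin{description}
\item[(IC1$^{\mathrm{cond}}$)] if $\neg\alpha\models\beta$, then $\Psi\div\alpha\models[\alpha\to\gamma\,|\,\beta]\Leftrightarrow\Psi\models[\alpha\to\gamma\,|\,\beta]$
\item[(IC2$^{\mathrm{cond}}$)] if $\alpha\models\beta$, then $\Psi\div\alpha\models[\neg\beta\to\gamma\,|\,\beta]\Leftrightarrow\Psi\models[\neg\beta\to\gamma\,|\,\beta]$
\end{description}
Two belief sets are $\delta$-equivalent exactly if they contain the same formulas of the form $\delta\to\gamma$. Hence, for every operator, each of the six postulates is equivalent to its contractional form.

\subsection{Semantic Principles and Representations}

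\begin{definition}[Representation]\label{def:rep}
A \emph{representation} of $\div$ assigns a structure $P_\Psi=(S_\Psi,\ell_\Psi,\prec_\Psi)$ to each state $\Psi$ such that, for all $\Psi$ and $\alpha$,
\begin{align*}
\M\Psi&\subseteq\min(\Omega,P_\Psi),\tag{weak faithfulness}\\
\M{\Psi\div\alpha}&=\M\Psi\cup\min(\M{\neg\alpha},P_\Psi),\tag{compatibility}
\end{align*}
and there is a label-preserving bijection $s\mapsto s'$ from $S_\Psi$ to $S_{\Psi\div\alpha}$ with:
\begin{description}
\item[\ICr1] if $s,t$ are $\M\alpha$-points, then $s\prec_\Psi t\Leftrightarrow s'\prec_{\Psi\div\alpha}t'$
\item[\ICr2] if $s,t$ are $\M{\neg\alpha}$-points, then $s\prec_\Psi t\Leftrightarrow s'\prec_{\Psi\div\alpha}t'$
\item[\ICr3] if $s$ is a $\M{\neg\alpha}$-point and $t$ an $\M\alpha$-point, then $s\prec_\Psi t\Rightarrow s'\prec_{\Psi\div\alpha}t'$
\item[\ICr4] if $s$ is a $\M{\neg\alpha}$-point and $t$ an $\M\alpha$-point, then $t\not\prec_\Psi s\Rightarrow t'\not\prec_{\Psi\div\alpha}s'$
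\end{description}
\end{definition}

The bijection only renames the copies of each world. For structures on worlds it is the identity. For total preorders, $t\not<s$ means $s\le t$, so \ICr1--\ICr4 are then precisely the principles of \cite{CGMW}.

An assignment $\Psi\mapsto{\le_\Psi}$ of total preorders is \emph{faithful} \cite{DP} if the worlds in $\M\Psi$ are all equally plausible and lie strictly below all other worlds. Faithful assignments are weakly faithful. The following result is the one we extend.

\begin{proposition}[{\cite[Extended Characterization Theorem]{SKB}}]\label{prop:skb}
Suppose that $\Sigma$ is finite, $\div$ is an AGM contraction operator, and $\Psi\mapsto{\le_\Psi}$ is faithful and compatible with $\div$. Then \ICr1--\ICr4 are equivalent to \IC1--\IC4, to \IC1, \IC2, \ICa3, \ICa4, and to the contractional form of either group.
\end{proposition}

The theorem in \cite{SKB} also quotes the postulates of \cite{KPP}, which we do not treat. The next example shows that Definition~\ref{def:rep} covers natural operators outside the AGM class. It uses the \emph{suggestion} upgrade of van Benthem and Liu \cite{vBL}.

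\begin{example}\label{ex:sug}
Let $\Sigma$ be finite, let $P$ be a finite strict partial order, and put $A=\M{\neg\alpha}$ and $B=\M\alpha$. Obtain $P^\alpha$ from $P$ by deleting all pairs $t\prec s$ in which $t$ is a $B$-point and $s$ an $A$-point. This intersects $\prec$ with the transitive relation ``if $t$ is a $B$-point, then so is $s$''. Hence $P^\alpha$ is a strict partial order. The identity on points satisfies \ICr1--\ICr4, and
\begin{equation}\label{eq:sug}
\min(X,P^\alpha)=\min(X\cap A,P)\cup(\min(X,P)\cap B).
\end{equation}
As $\min(\Omega,P)\cap A\subseteq\min(A,P)$, we get $\min(\Omega,P^\alpha)=\min(\Omega,P)\cup\min(A,P)$. Take such structures as states, with $\M P=\min(\Omega,P)$, and put $P\div\alpha=P^\alpha$. Then $P\mapsto P$ is a representation of $\div$.

This operator violates \Cp2 if there are three distinct worlds $b,u,x$. Let $P$ be the structure on worlds whose only pair is $b\prec x$, and let $A=\{u,x\}$. Then $\alpha$ is not believed, yet contraction by $\alpha$ adds the model $x$.
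\end{example}

\section{One-Step Consequences of the Iteration Postulates}\label{sec:onestep}

A \emph{selection function} $\sigma$ maps each definable set $X$ to a closed set $\sigma(X)\subseteq X$ such that
\begin{equation}\tag{H}\label{H}
X\subseteq Y\quad\text{implies}\quad\sigma(Y)\cap X\subseteq\sigma(X).
\end{equation}
An immediate consequence is
\begin{equation}\tag{U}\label{U}
\sigma(X\cup Y)\subseteq\sigma(X)\cup\sigma(Y).
\end{equation}
A family $(\sigma_\Psi)_{\Psi\in\mathcal E}$ of selection functions \emph{generates} $\div$ if, for all $\Psi$, $\beta$ and $X=\M{\neg\beta}$,
\begin{equation}\tag{G}\label{G}
\M{\Psi\div\beta}=\M\Psi\cup\sigma_\Psi(X)\quad\text{and}\quad\M\Psi\cap X\subseteq\sigma_\Psi(X).
\end{equation}
Such a family is unique, since $\sigma_\Psi(X)=\M{\Psi\div\beta}\cap X$.

\smallskip
\emph{Notation.} Once $\Psi$ and $\alpha$ are fixed, we write $A=\M{\neg\alpha}$, $B=\M\alpha$, $\sigma=\sigma_\Psi$ and $\sigma'=\sigma_{\Psi\div\alpha}$.

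\begin{proposition}\label{prop:basic}
If a belief change operator satisfies \Cp0, \IC1, \IC2 and \IC4, then it is generated by selection functions and satisfies \Cp1, \Cp4, \Cp5 and \Cp6.
\end{proposition}

\begin{proof}
Take $\beta=\top$ and apply \Cp0 to both $\Psi$ and $\Psi\div\alpha$. Then \IC1 gives $\M{\Psi\div\alpha}\cap B=\M\Psi\cap B$. Moreover, \IC4 says that every formula true throughout $\M{\Psi\div\alpha}\cap A$ is true throughout $\M\Psi\cap A$. The former set is closed, so it contains the latter. These two facts give \Cp1, \Cp4 and
\begin{equation}\label{eq:split}
\M{\Psi\div\alpha}=\M\Psi\cup(\M{\Psi\div\alpha}\cap A).
\end{equation}

Now let $\alpha\models\beta$ and $X=\M{\neg\beta}$, so that $X\subseteq A$. By \Cp1 for the state $\Psi\div\alpha$ and by \IC2,
\begin{equation}\label{eq:her}
\M{\Psi\div\alpha}\cap X\subseteq\M{\Psi\div\alpha\div\beta}\cap X=\M{\Psi\div\beta}\cap X.
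\end{equation}
For equivalent $\alpha$ and $\beta$, this inclusion holds in both directions. Hence $\sigma_\Psi(X):=\M{\Psi\div\beta}\cap X$ depends only on $\Psi$ and $X$. It is a closed subset of $X$, and \eqref{eq:her} is \eqref{H}. Condition \eqref{G} follows from \eqref{eq:split} and \Cp1. Finally, \eqref{G} gives \Cp5, and \eqref{G} with \eqref{U} gives \Cp6.
\end{proof}

We next express the remaining postulates by selection functions. Each of the following conditions is required for all $\Psi$, $\alpha$ and $X$:
\begin{gather}
\sigma'(X)=\sigma(X)\quad\text{whenever }X\subseteq A\text{ or }X\subseteq B,\tag{S1}\label{S1}\\
\sigma(X)\cap A\subseteq\sigma'(X)\quad\text{and}\quad\sigma'(X)\cap B\subseteq\sigma(X),\tag{S2}\label{S2}\\
\sigma(X)\subseteq A\Rightarrow\sigma'(X)\subseteq A\quad\text{and}\quad\sigma'(X)\subseteq B\Rightarrow\sigma(X)\subseteq B.\tag{S2$^-$}\label{S2w}
\end{gather}
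All three are unchanged when $(\sigma,A)$ and $(\sigma',B)$ are exchanged. We refer to this as \emph{symmetry}.

\begin{lemma}\label{lem:trans}
Let $\div$ be generated by selection functions. Then \Cp0 and \Cp1 hold, and:
\begin{enumerate}[(a)]
\item \IC1 and \IC2 together are equivalent to \eqref{S1}.
\item \ICa3 and \ICa4 together are equivalent to \eqref{S2}.
\item \IC3 and \IC4 together are equivalent to \eqref{S2w}.
\item The postulates \Cp3, \Cum, \Exp\ and \Cov\ are equivalent, in this order, to the following conditions on all $\sigma=\sigma_\Psi$:
\begin{gather*}
X\ne\emptyset\Rightarrow\sigma(X)\neq\emptyset;\qquad
\sigma(Z)\subseteq X\subseteq Z\Rightarrow\sigma(X)\subseteq\sigma(Z);\\
\sigma(X)\cap\sigma(Y)\subseteq\sigma(X\cup Y);\qquad
\sigma(X)\subseteq\sigma(X\cup Y)\text{ or }\sigma(Y)\subseteq\sigma(X\cup Y).
\end{gather*}
\item \Cp2 and \eqref{S1} imply \Cp7 and
\begin{equation}\tag{Arr}\label{Arr}
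X\subseteq Y\text{ and }\sigma(Y)\cap X\neq\emptyset\quad\text{imply}\quad\sigma(X)=\sigma(Y)\cap X.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
\Cp0 and \Cp1 are immediate from \eqref{G}. For (a)--(c), let $X=\M{\neg\beta}$ and
\[
E=\M{\Psi\div\beta}=\M\Psi\cup\sigma(X),\qquad
E'=\M{\Psi\div\alpha\div\beta}=\M\Psi\cup\sigma(A)\cup\sigma'(X).
\]
Inside $X$, the sets $E$ and $E'$ are $\sigma(X)$ and $\sigma'(X)$. Outside $X$, the set $E$ is contained in $E'$, and the two agree on $B$.

(a) \IC1 says $E'\cap B=E\cap B$ for $X\subseteq B$, and \IC2 says $E'\cap X=E\cap X$ for $X\subseteq A$. Both equations amount to $\sigma'(X)=\sigma(X)$.

(b) \ICa3 says that every definable superset of $E\cup A$ contains $E'$. As $E\cup A$ is closed, this means $E'\cap B\subseteq E$. Likewise, \ICa4 means $E\cap A\subseteq E'$. Both inclusions hold outside $X$, and inside $X$ they are \eqref{S2}.

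(c) For $\gamma=\beta$, the two postulates are \eqref{S2w}. Conversely, assume \eqref{S2w} and let $\gamma\models\beta$, so that $\M\gamma\cap X=\emptyset$. If $E\cap B\subseteq\M\gamma$, then $\sigma(X)\subseteq A$. Hence $\sigma'(X)\subseteq A$ and $E'\cap B=\M\Psi\cap B\subseteq\M\gamma$. If $E'\cap A\subseteq\M\gamma$, then $\sigma'(X)\subseteq B$. Hence $\sigma(X)\subseteq B$ and $E\cap A=\M\Psi\cap A\subseteq\M\gamma$.

(d) The claim for \Cp3 is clear. Put $X=\M{\neg\alpha}$ and $Y=\M{\neg\beta}$. By \eqref{G}, for any $D\subseteq X\cup Y$ we have $\M\Psi\cup D\subseteq\M{\Psi\div(\alpha\land\beta)}$ exactly if $D\subseteq\sigma(X\cup Y)$. This gives the claims for \Exp\ and \Cov. It also turns \Cum\ into the statement that $\sigma(X\cup Y)\cap Y=\emptyset$ implies $\sigma(X)\subseteq\sigma(X\cup Y)$. Taking $Y=Z\setminus X$ in one direction and $Z=X\cup Y$ in the other gives the stated form.

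(e) Assume the premise of \eqref{Arr}, and choose $\alpha$ with $A=Y$. Then $\M{\Psi\div\alpha}\cap X=\sigma(Y)\cap X\neq\emptyset$. By \Cp1 and \Cp2 for $\Psi\div\alpha$, this set equals $\sigma'(X)$, which is $\sigma(X)$ by \eqref{S1}. As in (d), \Cp7 says that $\sigma(X\cup Y)\cap Y\ne\emptyset$ implies $\sigma(Y)\subseteq\sigma(X\cup Y)$. This follows from \eqref{Arr}.
\end{proof}

Part (d) is Rott's correspondence between contraction and rational choice \cite{Rott93,Rott01}. Part (e) and the step \eqref{eq:her} adapt a familiar observation about revision, namely that the first Darwiche--Pearl postulate and the basic AGM postulates yield the supplementary ones (cf.\ \cite{Rott99}). Proposition~\ref{prop:basic} and parts (a) and (b) together give the following.

\begin{corollary}\label{cor:coh}
A belief change operator is coherent if and only if it is generated by selection functions that satisfy \eqref{S1} and \eqref{S2}.
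\end{corollary}

\section{Syntactic Characterization of \ICr1--\ICr4}\label{sec:char}

We begin with soundness, which requires no property of the relations.

\begin{proposition}\label{prop:sound}
If $\Psi\mapsto P_\Psi$ is a representation of $\div$, then $\div$ is coherent and $\sigma_\Psi=\min(\cdot,P_\Psi)$.
\end{proposition}

\begin{proof}
Put $\sigma_\Psi=\min(\cdot,P_\Psi)$. An $X$-point that is minimal in $Y\supseteq X$ is minimal in $X$, so \eqref{H} holds. Compatibility, weak faithfulness and \eqref{H} give \eqref{G}. Thus $\sigma_\Psi(\M{\neg\beta})=\M{\Psi\div\beta}\cap\M{\neg\beta}$ is closed. Condition \eqref{S1} follows from \ICr1 and \ICr2.

For \eqref{S2}, let $s$ be an $A$-point that is minimal in $X$. For every $X$-point $t$ we have $t\not\prec_\Psi s$, hence $t'\not\prec_{\Psi\div\alpha}s'$ by \ICr2 or \ICr4. So $s'$ is minimal in $X$. Now let $s'$ be a $B$-point that is minimal in $X$. An $X$-point $t\prec_\Psi s$ would give $t'\prec_{\Psi\div\alpha}s'$ by \ICr1 or \ICr3. So $s$ is minimal in $X$. Corollary~\ref{cor:coh} applies.
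\end{proof}

\subsection{Strict Partial Orders}

Let $\div$ be coherent. By \eqref{G}, every assignment with $\min(\cdot,P_\Psi)=\sigma_\Psi$ is weakly faithful and compatible. For a single selection function, such structures are obtained by the technique of copies \cite{Schlechta92,Schlechta04}. Our task is to choose them so that all transitions obey \ICr1--\ICr4. We describe a copy of a world $x$ by the set $N$ of worlds that have no copy below it.

\begin{definition}[Profiles]
A \emph{profile} is a pair $(x,N)$ of a world and an open set. It is \emph{admissible} for $\sigma$ if $x\in\sigma(X)$ whenever $x\in X\subseteq N$. For given $A$ and $B$, the profile $(x,N)$ \emph{matches} $(x,N')$ if
\begin{itemize}
\item $x\in A$, $N\cap A=N'\cap A$ and $N\subseteq N'$, or
\item $x\in B$, $N\cap B=N'\cap B$ and $N'\subseteq N$.
\end{itemize}
A pair $(T,T')$ of sets of profiles is \emph{matched} if each member of $T$ matches a member of $T'$, and each member of $T'$ is matched by a member of $T$.
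\end{definition}

A profile with $x\notin N$ is admissible. If $x\in\sigma(X)$, then $(x,X)$ is admissible by \eqref{H}. Matching respects symmetry: it is unchanged when $(N,A)$ and $(N',B)$ are exchanged. We fix an infinite cardinal $\kappa$ that is at least the number of profiles.

\begin{lemma}\label{lem:copy}
If $(T,T')$ is matched, there is a bijection $T\times\kappa\to T'\times\kappa$ that sends $(p,\xi)$ to $(p',\xi')$ only if $p$ matches $p'$.
\end{lemma}

\begin{proof}
For $p\in T$, split $\{p\}\times\kappa$ into blocks $D_{p,p'}$ of size $\kappa$, one for each $p'\in T'$ that $p$ matches. For $p'\in T'$, split $\{p'\}\times\kappa$ into blocks $D'_{p,p'}$ of size $\kappa$, one for each $p\in T$ that matches $p'$. Map each $D_{p,p'}$ bijectively onto $D'_{p,p'}$.
\end{proof}

\begin{lemma}\label{lem:rel}
Let $s\mapsto s'$ be a label-preserving bijection from $(S,\ell,\prec)$ to $(S',\ell',\prec')$. Suppose there are a relation $R$ on $S$ and open sets $N_s,N'_s$ such that, for all $s,t\in S$, the profile $(\ell(s),N_s)$ matches $(\ell(s),N'_s)$ and
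\[
t\prec s\Leftrightarrow(tRs\text{ and }\ell(t)\notin N_s),\qquad
t'\prec's'\Leftrightarrow(tRs\text{ and }\ell(t)\notin N'_s).
\]
Then the bijection satisfies \ICr1--\ICr4.
\end{lemma}

\begin{proof}
If $\ell(s)$ and $\ell(t)$ are both in $A$ or both in $B$, then $\ell(t)\in N_s\Leftrightarrow\ell(t)\in N'_s$. This gives \ICr1 and \ICr2. If $\ell(s)\in B$, then $N'_s\subseteq N_s$, so every point below $s$ stays below it. This gives \ICr3. If $\ell(s)\in A$, then $N_s\subseteq N'_s$, so no further point comes to lie below $s$. This gives \ICr4.
\end{proof}

\begin{proposition}\label{prop:spo}
Every coherent operator has a representation by strict partial orders.
\end{proposition}

\begin{proof}
Let $T_\Psi$ be the set of profiles admissible for $\sigma_\Psi$. The structure $P_\Psi$ has \emph{main points} $(x,N,\xi)$ with $(x,N)\in T_\Psi$ and $\xi<\kappa$, and \emph{chain points} $(y,n)$ with $y\in\Omega$ and $n\in\mathbb N$. The label is the first component. The relation consists of the pairs
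\[
(y,m)\prec(y,n)\ \text{ for }m>n,\qquad (y,n)\prec(x,N,\xi)\ \text{ for }y\notin N.
\]
It is irreflexive. It is also transitive, because main points are below nothing and the second clause does not depend on $n$.

No chain point is minimal in any set. A main point $(x,N,\xi)$ is minimal in $X$ exactly if $x\in X\subseteq N$, and then $x\in\sigma_\Psi(X)$ by admissibility. Conversely, for $x\in\sigma_\Psi(X)$ the point $(x,X,0)$ is minimal in $X$. So $\min(\cdot,P_\Psi)=\sigma_\Psi$.

Fix $\Psi$ and $\alpha$, and let $(x,N)\in T_\Psi$. If $x\in A$, then $(x,N)$ is admissible for $\sigma'$ by \eqref{S2}. If $x\in B$, then $(x,N\cap B)$ is admissible for $\sigma'$ by \eqref{S1}. In both cases $(x,N)$ matches the new profile. By symmetry, $(T_\Psi,T_{\Psi\div\alpha})$ is matched.

Map the main points by Lemma~\ref{lem:copy} and the chain points identically. In Lemma~\ref{lem:rel}, let $N_s$ and $N'_s$ be the second components of $s$ and $s'$ for main points, and let them be empty for chain points. Let $R$ relate each chain point $(y,m)$ to all main points and to all $(y,n)$ with $n<m$. The lemma yields \ICr1--\ICr4.
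\end{proof}

\subsection{Smooth Structures}

The structures just built are not smooth. To obtain smoothness we use only those sets $N$ for which $\sigma(X)\subseteq N$ implies $X\subseteq N$. A profile must then be enlarged after each contraction, and the difficulty is to show that the enlarged profile still matches. Appendix~\ref{app} contains the argument.

\begin{proposition}\label{prop:smooth}
For a coherent operator $\div$ the following are equivalent:
\begin{enumerate}[(a)]
\item $\div$ satisfies \Cp3 and \Cum.
\item $\div$ has a representation by smooth structures.
\item $\div$ has a representation by smooth acyclic structures.
\end{enumerate}
\end{proposition}

\subsection{Relations on Worlds}

Under \Exp, one profile for each world suffices. Copies and renaming then disappear, and \ICr1--\ICr4 become conditions on pairs of worlds. This proof is also given in Appendix~\ref{app}.

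\begin{proposition}\label{prop:worlds}
Let $\div$ be a coherent operator.
\begin{enumerate}[(a)]
\item \Exp\ holds if and only if $\div$ has a representation on worlds.
\item \Cp3, \Cum\ and \Exp\ hold if and only if $\div$ has a representation by smooth structures on worlds. For finite $\Sigma$, these structures are exactly the strict partial orders on worlds.
\item \Cp3 and \Cov\ hold if and only if $\div$ has a representation by smooth interval orders on worlds.
\item \Cp2 and \Cp3 hold if and only if $\div$ is represented by a faithful assignment of smooth total preorders.
\end{enumerate}
\end{proposition}

\subsection{The Postulates \IC3 and \IC4 as Alternatives}

For AGM operators, the two groups of postulates in Proposition~\ref{prop:skb} are interchangeable. This remains true under weaker assumptions, though not in general (Example~\ref{ex:weak}).

\begin{proposition}\label{prop:weak}
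Let $\div$ satisfy \Cp0 and \IC1--\IC4. If $\div$ satisfies \Cp2, or if $\Sigma$ is finite and $\div$ satisfies \Exp, then $\div$ is coherent.
\end{proposition}

\begin{proof}
By Proposition~\ref{prop:basic} and Lemma~\ref{lem:trans}, $\div$ is generated by selection functions satisfying \eqref{S1} and \eqref{S2w}. By symmetry it suffices to prove the first half of \eqref{S2}. Let $x\in\sigma(X)\cap A$. Then $x\in\sigma(X\cap A)=\sigma'(X\cap A)$ by \eqref{H} and \eqref{S1}.

Assume \Cp2. By \eqref{S2w}, the set $\sigma'(X)$ meets $A$. Hence \eqref{Arr} for $\sigma'$ gives $\sigma'(X\cap A)\subseteq\sigma'(X)$, and $x\in\sigma'(X)$.

Assume instead that $\Sigma$ is finite and \Exp\ holds. For each $y\in X\cap B$ we have $x\in\sigma(\{x,y\})$ by \eqref{H}, and therefore $x\in\sigma'(\{x,y\})$ by \eqref{S2w}. The set $X$ is the union of $X\cap A$ and these finitely many pairs. So \Exp\ gives $x\in\sigma'(X)$.
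\end{proof}

\subsection{General Characterization Theorem}

We can now collect the results of this section.

\begin{figure}[t]
\centering
\begin{tabular}{ll}
\toprule
Additional postulates & Structures in the representation\\
\midrule
\Cp3, \Cum & smooth (equivalently: smooth and acyclic)\\
\Exp & on worlds\\
\Cp3, \Cum, \Exp & smooth, on worlds (finite $\Sigma$: strict partial orders on worlds)\\
\Cp3, \Cov & smooth interval orders on worlds\\
\Cp2, \Cp3 & smooth total preorders on worlds, assigned faithfully\\
\bottomrule
\end{tabular}
\caption{The refinements in Theorem~\ref{thm:main}.}\label{fig:overview}
\end{figure}

\begin{theorem}[General Characterization Theorem]\label{thm:main}
Let $\div$ be any belief change operator, over any signature and any set of epistemic states. With representations as in Definition~\ref{def:rep}, the following are equivalent:
\begin{enumerate}[(i)]
\item $\div$ satisfies \Cp0, \IC1, \IC2, \ICa3 and \ICa4.
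\item $\div$ satisfies \Cp0 and the contractional forms of \IC1, \IC2, \ICa3 and \ICa4.
\item $\div$ has a representation.
\item $\div$ has a representation by strict partial orders.
\end{enumerate}
If these statements hold, then $\div$ satisfies \Cp1, \Cp4, \Cp5 and \Cp6. Moreover, for each row of Figure~\ref{fig:overview}, $\div$ then satisfies the postulates on the left if and only if it has a representation of the kind on the right.
\end{theorem}

\begin{proof}
Statements (i) and (ii) are equivalent by Section~\ref{sec:cond}. Proposition~\ref{prop:spo} leads from (i) to (iv), statement (iv) implies (iii), and Proposition~\ref{prop:sound} leads from (iii) to (i). The remaining claims are Propositions~\ref{prop:basic}, \ref{prop:smooth} and~\ref{prop:worlds}.
\end{proof}

The last row of Figure~\ref{fig:overview} strengthens Proposition~\ref{prop:skb} even for finite signatures.

\begin{corollary}\label{cor:agm}
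For any belief change operator $\div$ over any signature, the following are equivalent:
\begin{enumerate}[(a)]
\item $\div$ satisfies \Cp1--\Cp7 and \IC1--\IC4.
\item $\div$ satisfies \Cp0, \Cp2, \Cp3 and \IC1--\IC4.
\item $\div$ satisfies \Cp0, \Cp2, \Cp3, \IC1, \IC2, \ICa3 and \ICa4.
\item $\div$ is compatible with a faithful assignment of smooth total preorders satisfying \ICr1--\ICr4.
\end{enumerate}
\end{corollary}

\begin{proof}
Since \Cp1 and \Cp4 imply \Cp0, (a) implies (b). Proposition~\ref{prop:weak} leads from (b) to (c). Proposition~\ref{prop:basic} and Lemma~\ref{lem:trans}(e) lead from (c) to (a). Statements (c) and (d) are equivalent by Theorem~\ref{thm:main}.
\end{proof}

For finite $\Sigma$, every total preorder is smooth. A compatible faithful assignment is then unique, because the operator determines the minima of all two-element sets. So Corollary~\ref{cor:agm}, together with Section~\ref{sec:cond}, contains Proposition~\ref{prop:skb}.

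\section{Limits of the Characterization}\label{sec:limits}

In this section $\Sigma$ is finite with at least three variables, and $b,u,x,y,z$ are five distinct worlds. Let $\mathcal P$ be the finite set of all strict partial orders whose points are the worlds, each labelled by itself, possibly together with a second copy $y^*$ of $y$. With $\M P=\min(\Omega,P)$, the set $\mathcal P$ is an unbiased set of states. It is closed under the operation $P\mapsto P^\alpha$ of Example~\ref{ex:sug}. Our counterexamples modify the operator of that example in a few places.

We describe members of $\mathcal P$ by lists of pairs. In each such description, $b$ lies below all other points, there are no further pairs, and $y^*$ is present only if it is mentioned.

\subsection{The Choice of Postulates and the Renaming of Copies}

Let $Q_0$ be given by the empty list, and let $Q_1$ be given by $u\prec y$ and $z\prec y^*$. The sets $\min(X,Q_0)$ and $\min(X,Q_1)$ differ only if $b\notin X$ and $\{u,y,z\}\subseteq X$. In that case they are $X$ and $X\setminus\{y\}$.

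Suppose we redefine $Q_0\div\alpha$ as $Q_1$ for some formulas $\alpha$ with $b\in\M{\neg\alpha}$. The operator is still generated by the functions $\min(\cdot,P)$, as $\M{Q_0}=\M{Q_1}=\min(\M{\neg\alpha},Q_0)=\{b\}$. The selection functions are unchanged, so \Cp3 and \Cum\ still hold.

\begin{example}[\IC3 and \IC4 are too weak]\label{ex:weak}
Make this change for one $\alpha$ with $A=\{b,y,z\}$. Neither $A$ nor $B$ contains $\{u,y,z\}$, so \eqref{S1} holds. Where the two sets of minima differ, both contain $z\in A$ and $u\in B$, so \eqref{S2w} holds. But \eqref{S2} fails for $X=\{u,y,z\}$, because $y\in A$ is lost. The operator therefore satisfies \Cp0, \Cp3, \Cum\ and \IC1--\IC4, yet it has no representation.
\end{example}

\begin{example}[Renaming is needed]
Make the change for two formulas, with $A=\{b,u\}$ and $A=\{b,z\}$ respectively. In both cases \eqref{S1} holds as before, and \eqref{S2} holds because the only world that can be lost is $y\in B$. So the operator is coherent.

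Suppose it had a representation on a fixed set of points in which all bijections are the identity. Take a $y$-point $s$ that is minimal in $\{u,y,z\}$ at the state $Q_0$. At the state $Q_1$, some point $t$ with label in $\{u,y,z\}$ is below $s$. For at least one of the two formulas, $s$ and $t$ are both $B$-points. By \ICr1, $t$ is below $s$ at $Q_0$, a contradiction.
\end{example}

\subsection{KLM Structures}

The \emph{$k$-behaviour} of a state $\Psi$ is the function that maps each sequence $\beta_1,\dots,\beta_j$ with $0\le j\le k$ to $\Bel(\Psi\div\beta_1\div\dots\div\beta_j)$. A \emph{postulate of depth at most $k$} is a requirement that the $k$-behaviour of every state lies in some fixed set. We place no restriction on this set. All postulates on beliefs and contractionals in Section~\ref{sec:change} have depth at most $2$.

\begin{theorem}\label{thm:klm}
Let $\Sigma$ be finite with at least three variables, and let $k\ge2$. There are two coherent operators on finite unbiased sets of states such that
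\begin{enumerate}[(a)]
\item both satisfy \Cp3 and \Cum,
\item they have the same set of $k$-behaviours, and
\item exactly one of them has a representation by KLM structures.
\end{enumerate}
Hence no set of postulates of depth at most $k$ characterizes representability by KLM structures.
\end{theorem}

\begin{proof}
Fix formulas with $\M{\neg\alpha_1}=\{b,x,y,z\}$ and $\M{\neg\alpha_2}=\{b,u,x\}$, and define three members of $\mathcal P$:
\[
P_1\colon\ u\prec y^*,\ z\prec y,\ y\prec x,\ z\prec x;\qquad
P_2\colon\ y\prec x,\ z\prec x;\qquad
P_3\colon\ y\prec x,\ u\prec z.
\]
Let $\mathcal E$ consist of $\mathcal P$ and new states $\Theta_0,\dots,\Theta_k$. Put $g(P)=P$ for $P\in\mathcal P$, $g(\Theta_0)=P_1$, and $g(\Theta_i)=P_2$ for $i\geq1$. Let $\M\Psi=\min(\Omega,g(\Psi))$. Define
\[
\Theta_0\div\alpha_1=\Theta_1,\qquad
\Theta_i\div\top=\Theta_{i+1}\ \ (1\le i<k),\qquad
\Theta_k\div\alpha_2=P_3,
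\]
and $\Psi\div\alpha=g(\Psi)^\alpha$ in all other cases. No transition leads to $\Theta_0$, so $\div$ restricts to an operator $\div^-$ on $\mathcal E\setminus\{\Theta_0\}$.

\smallskip\noindent\emph{The map $g$ represents $\div^-$.}
We use identity bijections. The transitions $\Theta_i\div\top$ do not change the structure. By Example~\ref{ex:sug}, only $\Theta_k\div\alpha_2$ remains to be checked. Passing from $P_2$ to $P_3$ deletes $z\prec x$ and adds $u\prec z$. As $z\in\M{\alpha_2}$ and $u,x\in\M{\neg\alpha_2}$, both changes comply with \ICr1--\ICr4. Compatibility holds because $\M{\Theta_k}$, $\min(\M{\neg\alpha_2},P_2)$ and $\M{P_3}$ all equal $\{b\}$. So $\div^-$ is represented by KLM structures. By Theorem~\ref{thm:main}, it is coherent and satisfies \Cp3 and \Cum.

\smallskip\noindent\emph{The $k$-behaviours agree.}
The structure $P_1^{\alpha_1}$ is $P_1$ without the pair $u\prec y^*$. In both $P_1^{\alpha_1}$ and $P_2$, a set containing $b$ has minimum $\{b\}$. In any other set $X$, all worlds belong to the minimum, except that $x$ is excluded when $X$ contains $y$ or $z$. So $\min(\cdot,P_1^{\alpha_1})=\min(\cdot,P_2)$. Also $P_2^\top=P_2$.

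Hence every transition except $\Theta_k\div\alpha_2$ transforms the function $\min(\cdot,g(\Psi))$ according to \eqref{eq:sug}. The exceptional transition occurs in no sequence of at most $k$ steps from $\Theta_0$ or from $P_1$. As $g(\Theta_0)=g(P_1)$, induction on the length of the sequence shows that $\Theta_0$ and $P_1$ have the same $k$-behaviour. This proves (b). Since $k\ge2$, the operator $\div$ is also coherent and satisfies \Cp3 and \Cum.

\smallskip\noindent\emph{The operator $\div$ has no representation by KLM structures.}
Suppose it has one. Identify the sets of points along $\Theta_0,\Theta_1,\dots,\Theta_k,P_3$ by the bijections of the displayed transitions. By \ICr1 for the input $\top$, the relations at $\Theta_1,\dots,\Theta_k$ coincide. Write $\prec_1$, $\prec_2$ and $\prec_3$ for the relations at the states $\Theta_0$, $\Theta_1$ and $P_3$. The functions $\min(\cdot,g(\Psi))$ generate $\div$. By Proposition~\ref{prop:sound}, the labels of the $\prec_i$-minimal points in $X$ therefore form the set $\min(X,P_i)$.

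Since $x\in\min(\{u,x\},P_1)$, there is an $x$-point $s$ such that
\begin{equation}\label{eq:free}
\text{no $u$-point $q$ satisfies }q\prec_1s.
\end{equation}
We reach a contradiction in four steps.
\begin{enumerate}
\item As $\min(\{x,y\},P_3)=\{y\}$, smoothness gives a $y$-point $t\prec_3s$. Then $t\prec_2s$ by \ICr4 for $\alpha_2$, and $t\prec_1s$ by \ICr2 for $\alpha_1$.
\item As $\min(\{u,y,z\},P_1)=\{u,z\}$, smoothness gives a point $r\prec_1t$ with label $u$ or $z$. By transitivity $r\prec_1s$, so by \eqref{eq:free} the label is $z$. Then $r\prec_2t$ by \ICr2 for $\alpha_1$, and $r\prec_3t$ by \ICr1 for $\alpha_2$.
\item As $\min(\{u,z\},P_3)=\{u\}$, smoothness gives a $u$-point $q\prec_3r$. From $q\prec_3r\prec_3t\prec_3s$ we obtain $q\prec_3s$.
\item Now $q\prec_2s$ by \ICr2 for $\alpha_2$, and $q\prec_1s$ by \ICr4 for $\alpha_1$. This contradicts \eqref{eq:free}.\qedhere
\end{enumerate}
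\end{proof}

Thus ``acyclic'' cannot be replaced by ``transitive'' in Proposition~\ref{prop:smooth}. (The last part of the proof does not use irreflexivity.) Since finite strict partial orders are smooth, the orders in Theorem~\ref{thm:main}(iv) must sometimes be infinite, even when $\Sigma$ and $\mathcal E$ are finite.

\section{Conclusion and Future Work}\label{sec:concl}

The correspondence between \IC1, \IC2, \ICa3, \ICa4 and the principles \ICr1--\ICr4 does not depend on the AGM postulates or on a finite signature. Given failure, it holds for every belief change operator, provided that worlds may be copied and copies renamed. Known one-step postulates then determine the kind of relation, and \Exp\ removes the copies. KLM structures behave differently, since on them the principles impose constraints of unbounded depth.

Two questions remain open here. One is whether a natural family of postulates of unbounded depth characterizes representability by KLM structures. The other concerns strict partial orders on worlds, which we have characterized only for finite signatures. For infinite signatures we obtain smooth relations on worlds, and we prove them transitive only under \Cov.

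\appendix
\section{Full Proofs}\label{app}

We use \Cp3, \Cum, \Exp\ and \Cov\ in the form given by Lemma~\ref{lem:trans}(d). An open set $N$ is \emph{full} for $\sigma$ if $\sigma(X)\subseteq N$ implies $X\subseteq N$. The \emph{hull} of $N$ is the open set
\[
h(N)=\bigcup\{Z\mid\sigma(Z)\subseteq N\}.
\]
Hulls of this kind are used by Schlechta for one-step representations \cite{Schlechta04}. We write $h'$ for the hull with respect to $\sigma'$.

\begin{lemma}\label{lem:hull}
Let $\sigma$ be a selection function satisfying \Cum, and let $N$ be open.
\begin{enumerate}[(a)]
\item The set $h(N)$ contains $N$ and is full.
\item If $(x,N)$ is admissible and $x\in N$, then $(x,h(N))$ is admissible.
\end{enumerate}
\end{lemma}

\begin{proof}
The family $\mathcal Z=\{Z\mid\sigma(Z)\subseteq N\}$ contains every definable subset of $N$, so $N\subseteq h(N)$. By \eqref{U} it is closed under finite unions. By compactness, every closed subset of $h(N)$ therefore lies in one member of $\mathcal Z$.

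(a) Let $\sigma(X)\subseteq h(N)$, and choose $Z\in\mathcal Z$ with $\sigma(X)\subseteq Z$. Then $\sigma(X\cup Z)\subseteq Z$ by \eqref{U}, and so $\sigma(X\cup Z)\subseteq\sigma(Z)\subseteq N$ by \eqref{H}. Thus $X\cup Z\in\mathcal Z$ and $X\subseteq h(N)$.

(b) Let $x\in X\subseteq h(N)$, and choose $Z\in\mathcal Z$ with $X\subseteq Z$. The set $\sigma(Z)\cup\{x\}$ is closed, so there is a definable $Y$ with $\sigma(Z)\cup\{x\}\subseteq Y\subseteq N$. By \eqref{U} we have $\sigma(Z\cup Y)\subseteq Y$, and \Cum\ gives $\sigma(Y)\subseteq\sigma(Z\cup Y)$. Admissibility gives $x\in\sigma(Y)$. Hence $x\in\sigma(Z\cup Y)$, and $x\in\sigma(X)$ by \eqref{H}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:smooth}]
Clearly (c) implies (b).

\smallskip\noindent\emph{From (b) to (a).}
By Proposition~\ref{prop:sound}, $\sigma=\min(\cdot,P_\Psi)$. A non-empty $X$ has an $X$-point, and by smoothness a minimal one. This is \Cp3. Let $\sigma(Z)\subseteq X\subseteq Z$, and let $s$ be minimal in $X$. If $s$ were not minimal in $Z$, smoothness would give a point below $s$ with label in $\sigma(Z)\subseteq X$, which is impossible. This is \Cum.

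\smallskip\noindent\emph{From (a) to (c).}
Let $T_\Psi$ be the set of profiles $(x,N)$ that are admissible for $\sigma_\Psi$ and have $N$ full for $\sigma_\Psi$. By \Cp3 the empty set is full, so $(x,\emptyset)\in T_\Psi$ for every world $x$. By Lemma~\ref{lem:hull}, $(x,h(X))\in T_\Psi$ whenever $x\in\sigma(X)$.

\smallskip\noindent\textbf{Part I: The structures.}
The points of $P_\Psi$ are the tuples $(x,N,\xi,n)$ with $(x,N)\in T_\Psi$, $\xi<\kappa$ and $n\in\mathbb N$. The label is $x$. Put
\[
(y,N^*,\eta,m)\prec(x,N,\xi,n)\quad\text{if and only if}\quad y\notin N\text{ and }m>n.
\]
The last components show that $\prec$ is acyclic. Every world labels points with arbitrarily large last component. So $(x,N,\xi,n)$ is minimal in $X$ exactly if $x\in X\subseteq N$, and then $x\in\sigma(X)$. Conversely, if $x\in\sigma(X)$, then all points $(x,h(X),\xi,n)$ are minimal in $X$. Thus $\min(\cdot,P_\Psi)=\sigma$.

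Suppose the $X$-point $(x,N,\xi,n)$ is not minimal in $X$. Then $X\not\subseteq N$. As $N$ is full, there is $y\in\sigma(X)\setminus N$. The point $(y,h(X),0,n+1)$ is minimal in $X$ and lies below $(x,N,\xi,n)$. Hence $P_\Psi$ is smooth.

\smallskip\noindent\textbf{Part II: The pair $(T_\Psi,T_{\Psi\div\alpha})$ is matched.}
By symmetry it suffices to find a partner for each $(x,N)\in T_\Psi$. Put $N_0=N$ if $x\in A$, and $N_0=N\cap B$ if $x\in B$. By \eqref{S2} and \eqref{S1} respectively, $(x,N_0)$ is admissible for $\sigma'$. The set $N'=h'(N_0)$ contains $N_0$ and is full for $\sigma'$. We show that $(x,N)$ matches $(x,N')$.

\emph{Case $x\in A$.} We have $N\subseteq N'$ and need $N'\cap A\subseteq N$. Let $\sigma'(Z)\subseteq N$. Choose a definable $Y$ with $\sigma'(Z)\subseteq Y\subseteq N$, and put $W=(Z\cap A)\cup Y$. By \eqref{U},
\[
\sigma'(Z\cup Y)\subseteq Y\subseteq W\subseteq Z\cup Y.
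\]
So \Cum\ gives $\sigma'(W)\subseteq\sigma'(Z\cup Y)\subseteq Y$. By \eqref{S2} we get $\sigma(W)\cap A\subseteq Y$. Also $\sigma(W)\cap B\subseteq W\cap B\subseteq Y$. Hence $\sigma(W)\subseteq N$. Since $N$ is full for $\sigma$, we obtain $Z\cap A\subseteq W\subseteq N$.

\emph{Case $x\in B$.} We have $N\cap B\subseteq N'$ and need $N'\subseteq N$. Let $\sigma'(Z)\subseteq N\cap B$. By \eqref{S2}, $\sigma(Z)\subseteq B$. Using \eqref{H}, \eqref{S1} and \Cum\ in this order,
\[
\sigma(Z)\subseteq\sigma(Z\cap B)=\sigma'(Z\cap B)\subseteq\sigma'(Z)\subseteq N.
\]
Since $N$ is full for $\sigma$, we obtain $Z\subseteq N$.

It remains to see that $(x,N')$ is admissible for $\sigma'$. If $x\in N$, then $x\in N_0$ and Lemma~\ref{lem:hull}(b) applies. If $x\notin N$, then $x\notin N'$ by the match, and there is nothing to check.

\smallskip\noindent\textbf{Part III: The bijections.}
Apply Lemma~\ref{lem:copy} to the first three components and keep the last one. Then Lemma~\ref{lem:rel} yields \ICr1--\ICr4, where $tRs$ means that $t$ has a larger last component than $s$.
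\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:worlds}]
We treat the two directions separately.

\smallskip\noindent\textbf{Part I: From structures to postulates.}
Smoothness gives \Cp3 and \Cum\ by Proposition~\ref{prop:smooth}. In a structure on worlds, a world that is minimal in $X$ and in $Y$ is minimal in $X\cup Y$. This is \Exp.

Suppose \Cov\ fails for an interval order on worlds. Take $x\in\sigma(X)$ and $y\in\sigma(Y)$, both outside $\sigma(X\cup Y)$. Then $y_1\prec x$ for some $y_1\in Y$, and $x_1\prec y$ for some $x_1\in X$. Hence $y_1\prec y$ or $x_1\prec x$, contrary to minimality.

For a faithful assignment, $\M\Psi\cap X\ne\emptyset$ implies $\sigma(X)\subseteq\M\Psi$. This is \Cp2.

\smallskip\noindent\textbf{Part II: From postulates to structures.}
For a single state we use a version of the canonical relation from the one-step theory \cite{Freund,PU}. Put
\[
N(x)=\bigcup\{X\mid x\in\sigma(X)\},
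\]
and define $N'(x)$ from $\sigma'$ in the same way. The profile $(x,N(x))$ matches $(x,N'(x))$. By symmetry it suffices to check this for $x\in A$. Then $N(x)\subseteq N'(x)$ by \eqref{S2}. If $x\in\sigma'(X)$, then $x\in\sigma'(X\cap A)=\sigma(X\cap A)$ by \eqref{H} and \eqref{S1}. So $N'(x)\cap A\subseteq N(x)$.

\smallskip
(a) Assume \Exp. Then
\begin{equation}\label{eq:star}
x\in\sigma(X)\quad\text{if and only if}\quad x\in X\subseteq N(x).
\end{equation}
The direction from left to right is clear. For the converse, compactness gives $X\subseteq X_1\cup\dots\cup X_n$ with $n\ge1$ and $x\in\sigma(X_i)$ for all $i$. Now \Exp\ and \eqref{H} give $x\in\sigma(X)$.

Let $y\prec_\Psi x$ mean $y\notin N(x)$. By \eqref{eq:star} this relation has the minima $\sigma$. Lemma~\ref{lem:rel}, with $R=\Omega\times\Omega$, gives \ICr1--\ICr4.

\smallskip
(b) Assume also \Cp3 and \Cum. Let $V=\{x\mid x\in N(x)\}$, and note that $N(x)=\emptyset$ for $x\notin V$. From now on put
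\[
y\prec_\Psi x\quad\text{if and only if}\quad y\in V\text{ and }y\notin N(x).
\]
This relation is irreflexive. By the match, $V$ is the same for $\Psi$ and $\Psi\div\alpha$. So Lemma~\ref{lem:rel} applies with $R=V\times\Omega$.

Each $N(x)$ is full. For $x\notin V$ this is \Cp3. For $x\in V$, the profile $(x,N(x))$ is admissible by \eqref{eq:star}, and so is $(x,h(N(x)))$ by Lemma~\ref{lem:hull}. Every world of $h(N(x))$ lies together with $x$ in a definable subset of $h(N(x))$, and therefore belongs to $N(x)$. Thus $N(x)=h(N(x))$, which is full.

Now let $x\in X$. If $x\in\sigma(X)$, then $X\subseteq N(x)$ and $x$ is minimal in $X$. Otherwise $X\not\subseteq N(x)$ by \eqref{eq:star}, and fullness gives some $y\in\sigma(X)\setminus N(x)$. This $y$ lies in $V$, is below $x$, and is minimal in $X$. Hence $\prec_\Psi$ is smooth and has the minima $\sigma$.

Let $\Sigma$ be finite. Then strict partial orders on worlds are smooth. Conversely, take any smooth relation on worlds. Smoothness for singletons gives irreflexivity. If $z\prec y\prec x$, then neither $x$ nor $y$ is minimal in $\{x,y,z\}$, so smoothness gives $z\prec x$.

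\smallskip
(c) Assume \Cp3 and \Cov. Then \Exp\ is immediate. For \Cum, let $\sigma(Z)\subseteq X\subsetneq Z$. The set $\sigma(Z\setminus X)$ is non-empty and disjoint from $\sigma(Z)$, so \Cov\ gives $\sigma(X)\subseteq\sigma(Z)$. Hence the construction in (b) applies.

Suppose $N(x)\not\subseteq N(y)$, and choose $X\not\subseteq N(y)$ with $x\in\sigma(X)$. For every $Y$ with $y\in\sigma(Y)$ we have $y\notin\sigma(X\cup Y)$. So \Cov\ gives $x\in\sigma(X\cup Y)$, and $Y\subseteq N(x)$. Thus $N(y)\subseteq N(x)$, and the sets $N(x)$ form a chain under inclusion.

Let $y_1\prec_\Psi x_1$ and $y_2\prec_\Psi x_2$. If $N(x_2)\subseteq N(x_1)$, then $y_1\prec_\Psi x_2$. Otherwise $N(x_1)\subseteq N(x_2)$ and $y_2\prec_\Psi x_1$. So $\prec_\Psi$ is an interval order.

\smallskip
(d) Assume \Cp2 and \Cp3. By Lemma~\ref{lem:trans}(e), \eqref{Arr} holds. If $X\cup Y\neq\emptyset$, then $\sigma(X\cup Y)$ meets $X$ or $Y$, so \eqref{Arr} gives \Cov. Hence (c) applies. Define $x\le y$ by $y\not\prec_\Psi x$, that is, by $y\notin V$ or $y\in N(x)$. As $\prec_\Psi$ is asymmetric, $\le$ is total and has the strict part $\prec_\Psi$.

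We claim that $y\in N(x)$ implies $N(y)\subseteq N(x)$. Let $x\in\sigma(X)$ with $y\in X$, and let $y\in\sigma(Y)$. If the non-empty set $\sigma(X\cup Y)$ meets $Y$, then it contains $y$ by \eqref{Arr}. So it meets $X$ in any case, and it contains $x$ by \eqref{Arr}. Therefore $Y\subseteq N(x)$, which proves the claim.

Let $x\le y\le z$. If $z\notin V$, then $x\le z$. Otherwise $z\in N(y)$. Then $y\in V$ and hence $y\in N(x)$, so the claim gives $z\in N(x)$. Thus $\le$ is transitive.

Finally, let $x\in\M\Psi$. By \eqref{G}, $x\in\sigma(\Omega)$. So $x\in V$ and $N(x)=\Omega$, and $x\le y$ for all $y$. Let $y\notin\M\Psi$. For every $X$ containing $x$, \Cp2 gives $\sigma(X)\subseteq\M\Psi$, so $y\notin\sigma(X)$. Hence $x\notin N(y)$, that is, $x\prec_\Psi y$. The assignment is faithful.
\end{proof}

\end{document}
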